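# Causal Discovery from Event Sequences without Temporal Order: Only Poisson Edges Can Be Reversed

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery from event sequences usually takes its directions from the clock, and its guarantees from a parametric model of the background events. We show that neither is needed. We study the one-to-one trigger mechanism of Cüppers et al., in which each cause event produces at most one effect event along each edge, with a probability bounded below one. We allow sources and noise to be arbitrary independent point processes, and delays to be positive, zero, or negative.

Our main result is a Darmois–Skitovich theorem for event sequences: if the mechanism fits in both directions, then cause, effect, and noise are all Poisson. It requires only first moments, and no stationarity or mixing. We deduce that the law of a trigger network with random sources determines its entire causal graph, up to reversals of Poisson edges at the sources. No faithfulness assumption is needed. For stationary ergodic data, we give a consistent estimator that uses a single recording and no matchings.

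## 1 Introduction

Two kinds of events keep occurring close together. Can we tell which causes which without trusting that the cause comes first? Logs are written by unsynchronized clocks, effects can be instantaneous, and people act in anticipation. Cüppers et al. [1] illustrate the weakness of Granger causality [2] with a cake that appears to cause the birthday it is baked for.

They propose a structural model in which individual events trigger individual events. Their theory, however, assumes Poisson sources, Poisson noise, and nonnegative delays. The birthday is not Poisson, and the cake arrives early. Moreover, their instantaneous pair has exactly the same law as a pair with the edge reversed (Sec. 3.2). It is therefore unclear whether triggering itself carries causal information, or whether temporal order does all the work.

In this paper we show that triggering alone identifies the graph, and that the Poisson case is the only exception. Poisson processes thus play the role for event sequences that Gaussians play for linear models, where the Darmois–Skitovich theorem [3] underlies LiNGAM [4]. The closest existing result concerns vectors of counts and requires non-Poisson noise at every non-sink [5]. We treat whole, infinite event sequences with unknown delays, and characterize exactly which graphs are equivalent.

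The difficulty is that an infinite sequence may have arbitrary long-range dependence. In general it has no likelihood, no higher cumulants, and no chance of being empty. We get around this by reweighting the joint law so that triggering is suppressed while the law of the cause stays fixed. This yields covariance identities that survive the passage to infinite sequences.

## 2 Preliminaries

Events of each type lie in a standard Borel space. The main example is the time axis $\mathbb R$, but discrete time, locations, and marks are also covered. A *configuration* $\xi$ is a counting measure, with multiple points allowed. We write
$$\xi(f)=\sum_{x\in\xi}f(x),\qquad z^\xi=\prod_{x\in\xi}z(x).$$

An *event sequence* $X$ is a random configuration whose mean measure $m_X$ is $\sigma$-finite. Its law is determined by the generating functional $z\mapsto\mathbb E z^X$, $0\le z\le1$. It is *Poisson* if this functional equals $\exp m_X(z-1)$, so the intensity need not be constant. See [6] for background.

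For a kernel $A$ we write $Ag(x)=\int A(x,dy)g(y)$ and $\mu A=\int\mu(dx)A(x,\cdot)$. All functions are measurable. Signed measures need only be finite after multiplication by a positive function.

## 3 Theory

A *trigger kernel* is a kernel $A$ such that $x\mapsto A(x,\cdot)$ is injective and $0<A1\le\gamma$ for a constant $\gamma<1$. Each event $x\in\xi$ independently triggers one effect in $dy$ with probability $A(x,dy)$, and otherwise triggers nothing. We denote the resulting configuration by $A\circ\xi$.

The main example is the *delay kernel* $A(x,dy)=\alpha\,\phi(dy-x)$, where $0<\alpha<1$ and $\phi$ is any probability measure on $\mathbb R$. General trigger kernels also allow drifting clocks and mechanisms that vary over time.

We write $Y\mid X\sim A\circ X+N$ if, given $X$, the sequence $Y$ is distributed as $A\circ X$ plus independent noise $N$ of a fixed law. Then
$$\mathbb E[u^Y\mid X]=a_u^X\;\mathbb E u^N,\qquad a_u=1+A(u-1).\tag{1}$$
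This holds for every bounded $u\ge0$ with $m_Y((u-1)_+)<\infty$.

A *trigger network* on a DAG with $p$ nodes consists of event sequences
$$S_j=\sum_{i\in pa(j)}A_{ij}\circ S_i+N_j ,$$
where all noises and trigger decisions are independent. The noise laws are arbitrary, except that no source is deterministic. This exclusion is necessary, because the effects of a deterministic source can be absorbed into noise. A *delay network* is a trigger network on $\mathbb R$ with delay kernels.

### 3.1 Identifiability

**Pairs.** Our central result describes when a trigger mechanism can be read backwards.

**Theorem 1.** *Let $A,B$ be trigger kernels, and suppose that*
$$Y\mid X\sim A\circ X+N\qquad\text{and}\qquad X\mid Y\sim B\circ Y+N'.$$
*Then $X,Y,N,N'$ are Poisson, and*
$$m_X(dx)A(x,dy)=m_Y(dy)B(y,dx),\qquad m_N=(1-B1)\,m_Y.\tag{2}$$
*Conversely, suppose the first representation holds with $X,N$ Poisson, and $B$ satisfies (2). Then the second holds for some $N'$.*

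The proof is in Appx. A.2. Regressing a linear statistic of $X$ on $Y$, and then back on $X$, is a symmetric operation. Reweighting produces a large family of such operations for one and the same law of $X$. Their joint symmetry forces every covariance to have the Poisson form.

**Networks.** Call $i\to j$ a *Poisson edge* if $i$ is a source, $i$ is the only parent of $j$, and $N_i,N_j$ are Poisson. A *reversal* replaces it by a Poisson edge $j\to i$ with the same joint law of $(S_i,S_j)$, and leaves all other mechanisms unchanged. This preserves acyclicity and the law of the network.

**Theorem 2.** *Let $M$ be a trigger network. A DAG is the graph of a trigger network with the same law as $M$ if and only if it can be reached from $M$ by reversals. At most $p-1$ reversals are needed.*

*In particular, if no source is Poisson, the law determines the entire graph, whatever the noise at the other nodes.*

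The proof is in Appx. A.3. Since birthdays are not Poisson, the theorem orients the edge from birthday to cake, even if every cake is baked in advance.

**Attribution.** To ask which event caused a given event, we also need the mechanisms. Write $S^\tau$ for $S$ shifted by $\tau$.

**Theorem 3.** *Two delay networks with the same law and graph have the same trigger probabilities. On each edge $i\to j$, their delay distributions differ at most by a shift $\tau$ for which $S_i-S_i^\tau$ is deterministic. For stationary $S_i$ of finite rate, this means $S_i=S_i^\tau$ almost surely. If all shifts vanish, the noise laws agree too.*

The proof is in Appx. A.4. Apart from periodic causes, the data thus determine the whole model, and with it the conditional law of the cause-effect matching. The exception is real: no data reveal whether a cake is meant for this year's birthday or next year's.

### 3.2 Connection to Poisson Models

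For stationary networks the equivalence class is explicit. For each Poisson source $r$, let $T_r$ contain $r$ and all nodes reachable from it along paths on which every later node has a single parent and Poisson noise of positive rate. These sets are disjoint trees.

**Corollary.** *Consider a delay network with stationary noises of finite rate. The graphs compatible with its law are exactly those obtained by choosing a new root in each $T_r$ and directing that tree away from it. There are $\prod_r|T_r|$ of them.*

*If both networks must be delay networks with nonnegative delays, exactly those choices remain in which every reversed edge is purely instantaneous.*

The proof is in Appx. A.4. For example, take a Poisson cause of rate $\lambda_i$ with instantaneous effects and Poisson noise of rate $\lambda_j>0$. The reversed model has source rate $\mu=\alpha\lambda_i+\lambda_j$, trigger probability $\alpha\lambda_i/\mu$, and noise rate $(1-\alpha)\lambda_i$.

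Theorem 1 of [1] prefers the forward direction when $\lambda_j<(1-\alpha)\lambda_i$, that is, when the cause is the more frequent type. As the two laws coincide, this preference belongs to the code used there. By our Theorem 1, any departure from Poisson in the cause or the noise makes the direction a property of the law.

## 4 Algorithm

We now estimate a stationary delay network from one recording on $[0,T]$. The procedure, PEEL, removes sinks one at a time, as RESIT does for additive noise models [7]. We cannot compute residual events without a matching, so we test Eq. (1) instead.

Let $\mathcal K$ be a weakly compact set of delay kernels, with $\alpha$ bounded away from $0$ and $1$. For instance, it may contain all $\alpha\in[\eta,1-\eta]$ and all $\phi$ with mean absolute delay at most $1/\eta$. Let $\mathcal N$ be the set of all stationary noise laws of rate at most $\Lambda$.

For a node set $U$, we estimate $G(z)=\mathbb E\prod_{i\in U}z_i^{S_i}$ by
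$$\hat G(z)=\frac1T\int_0^T\prod_{i\in U}\ \prod_{x\in S_i\cap[0,T]}z_i(x-t)\,dt .$$
Let $z^{(k)}=e^{-f^{(k)}}$, where $f^{(k)}$ enumerates the tuples of nonnegative, compactly supported, continuous piecewise linear functions with rational vertices.

A candidate mechanism for $s\in U$ is $\vartheta=((A_i)_{i\ne s},\nu)$, with $A_i\in\mathcal K\cup\{0\}$ and $\nu\in\mathcal N$. Let $\vartheta z$ have coordinates $z_i\,(1+A_i(z_s-1))$ for $i\ne s$, and $1$ at $s$. The score is
$$\hat L(s,\vartheta)=\sum_{k\ge1}2^{-k}\left|\hat G(z^{(k)})-\hat G(\vartheta z^{(k)})\;\mathbb E_\nu\big[(z_s^{(k)})^N\big]\right|.$$

Starting from $U=[p]$, PEEL repeats three steps until $U$ is empty.

1. **Sink Selection.** Minimize $\hat L(s,\vartheta)$ over $s\in U$ and $\vartheta$, to within $1/T$.
2. **Edge Adding.** Add $i\to s$ for every nonzero $A_i$.
3. **Node Set Update.** Delete $s$ from $U$.

**Theorem 4.** *Let the data come from an ergodic delay network with kernels in $\mathcal K$, noise laws in $\mathcal N$, and no reversible edge. Almost surely, PEEL returns the true graph for all sufficiently large $T$.*

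The proof is in Appx. A.5. Unlike the consistency theorem of [1], this one does not assume that the true matchings are given.

## 5 Related Work

Most work on event sequences orients edges by time, through Granger causality or local independence [2, 8]. The trigger mechanism we study is due to Cüppers et al. [1], and Cornanguer et al. [9] develop a related approach for events with duration. Within Hawkes models, there are results on instantaneous effects [10], perturbed timestamps [11], and latent subprocesses [12]. Kresin et al. [13] use bispectra to detect the time orientation of Poisson cluster processes.

Closest to us are binomial thinning models for counts, which are trigger networks on one-point spaces. Qiao et al. [14] note that the Poisson pair is reversible, and they and Xiang et al. [15] give orientation criteria under Poisson noise. Gao et al. [5, Thm. 14] prove identifiability when every non-sink has non-Poisson noise. For finite means, random sources, and coefficients in $(0,1)$, Theorem 2 replaces that condition by a necessary and sufficient one.

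Results for counts do not transfer to sequences by aggregation. Total counts are infinite, and delays carry events across the boundary of any window. A non-Poisson cause can even have exactly Poisson daily counts, as does a Poisson process whose daily rhythm has a uniformly random phase.

In probability, Fichtner [16] characterizes Poisson processes by the independence of the two parts of a thinning, and Schweer [17] studies when integer autoregressions are reversible. Neither involves unknown displacements. Our proofs borrow two ideas. The symmetry of iterated conditional expectations is familiar from Gibbs sampling [18]. Reducing a graph to a pair by conditioning around a sink follows Peters et al. [7].

## 6 Conclusion

One-to-one triggering identifies causal structure without help from temporal order. For arbitrary noise and delays, the only ambiguity in the graph comes from reversing Poisson edges at the sources.

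**Limitations.** We assume acyclicity, independent noises, and no hidden event types. Some restriction on trigger probabilities is necessary, since an exact shifted copy of any sequence can be read in both directions. Our results are theoretical. Theorem 4 gives no convergence rate, and we do not claim that its minimization is efficient.

**Future Work.** A quantitative version of Theorem 1 would relate the required observation time to the distance from a Poisson process. Another question is which further reversals appear when one event can trigger several effects along the same edge.

# A Theory

## A.1 Auxiliary Lemmas

**Lemma 1 (Separation).** *Let $A$ be a bounded kernel with $A1>0$ and $x\mapsto A(x,\cdot)$ injective, and let $0<\chi\le1$. Let $\mathcal C$ consist of the functions $\chi1_I$, with $I$ in a countable algebra generating the Borel sets. If a signed measure $\mu$ satisfies $|\mu|(A\chi)<\infty$ and*
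$$\mu(Ag_1\cdots Ag_n)=0\qquad\text{for all }n\ge1,\ g_1,\dots,g_n\in\mathcal C,$$
*then $\mu=0$.*

*Proof.* The countably many functions $Ag$, $g\in\mathcal C$, separate points. On a standard Borel space they therefore generate the $\sigma$-field. The finite signed measure $A\chi\cdot\mu$ annihilates the constants and all products of these functions, so it vanishes by the monotone class theorem. Since $A\chi>0$, so does $\mu$. ∎

**Lemma 2 (Nondegeneracy).** *Let $A$ be a trigger kernel.*

*(a) If $Y\mid X\sim A\circ X+N$ and $X,Y$ are independent, then $X$ is deterministic.*

*(b) If $Y=A\circ\xi+N$, with $\xi\neq0$ fixed and $N$ independent, then $Y$ is not a Poisson process plus a fixed configuration.*

*(c) In a trigger network, every $S_j$ is nonempty with positive probability and is not a function of its non-descendants. If $j$ has a parent and $f>0$ is $m_{S_j}$-integrable, then $S_j(f)$ is not such a function either.*

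*Proof.* (a) Choose $0<\chi\le1$ with $m_Y(\chi)<\infty$. For $0\le g\le\chi$ and $0<\epsilon<1$, Eq. (1) shows that $X(\log(1-\epsilon Ag))$ is almost surely constant. Expanding in $\epsilon$ and polarizing, each $X(Ag_1\cdots Ag_n)$ is constant. Apply Lemma 1 to the difference of two independent copies of $X$.

(b) Pick $x\in\xi$ and a set $I$ with $m_Y(I)<\infty$ and $q=A(x,I)>0$. Then $Y(I)$ is a Bernoulli$(q)$ variable plus an independent count. If $Y(I)$ were a shifted Poisson variable, that count would have an entire generating function. The generating function of $Y(I)$ would then vanish at $1-1/q<0$, which is impossible.

(c) Nonemptiness follows by induction along the DAG. A source is random and independent of its non-descendants. For any other node, with positive probability some parent has an event. Given the non-descendants, that event contributes an independent, nonconstant summand to $S_j(f)$. ∎

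**Lemma 3 (Reweighting).** *Let $Y\mid X\sim A\circ X+N$. Let $\log z$ and $\log u$ be bounded and integrable for $m_X$ and $m_Y$, respectively, with $\mathbb E[z^Xu^Y]<\infty$. Let $Q$ be the law with density proportional to $z^Xu^Y$.*

*Under $Q$, the law of $X$ has density proportional to $(za_u)^X$. For $g\ge0$,*
$$\mathbb E_Q[Y(g)\mid X]=X(A_ug)+\text{const},\qquad A_ug=A(ug)/a_u,$$
*and the constant is finite if $\mathbb E_QY(g)<\infty$.*

*Proof.* The first claim follows from Eq. (1), which also gives $0<\mathbb Eu^N<\infty$. For $0\le h\le1$,
$$\mathbb E_Q[h^Y\mid X]=(a_{uh}/a_u)^X\;\mathbb E(uh)^N/\mathbb Eu^N .$$
Since $a_{uh}/a_u=1+A_u(h-1)$, this is the generating functional of $A_u\circ X$ plus independent, reweighted noise. ∎

## A.2 Proof of Theorem 1: Pairs

Let $\gamma<1$ bound both $A1$ and $B1$. Put $b_z=1+B(z-1)$ and $B_zf=B(zf)/b_z$. We also use the kernels
$$\hat Ag=\frac{Ag}{1-A1},\qquad \tilde Bf=B\Big(\frac f{1-A1}\Big).$$
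Since $A=\hat A/(1+\hat A1)$, the kernel $\hat A$ is injective, and Lemma 1 applies to it. The letter $C$ denotes finite constants.

**Weights.** Choose $\psi_0,\chi_0$ with values in $(0,1]$, integrable for $m_X$ and $m_Y$. The map $J(f,g)=(Ag,Bf)$ does not increase the supremum norm. Because $m_XA\le m_Y$ and $m_YB\le m_X$, it also does not increase $m_X(f)+m_Y(g)$ for $f,g\ge0$. Hence
$$(\psi,\chi)=\sum_{n\ge0}2^{-n-1}J^n(\psi_0,\chi_0)$$
are integrable, take values in $(0,1]$, and satisfy $A\chi\le2\psi$ and $B\psi\le2\chi$.

Let $\mathcal F$ and $\mathcal G$ be the functions bounded in absolute value by a multiple of $\psi$ and $\chi$, respectively. Let $\mathcal W$ be the functions with $e^{-C\psi}\le w\le e^{-\delta\psi}$ for some $C,\delta>0$.

For $w\in\mathcal W$, let $P_w$ be the law of $X$ reweighted by $w^X$. Under $P_w$, all moments of $X(\psi)$ are finite. For $f,h\in\mathcal F$, define
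$$\Sigma_w(f,h)=\operatorname{Cov}_{P_w}\big(X(f),X(h)\big).$$
Then $\Sigma_w(f,\cdot)$ is a signed measure that integrates $\psi$. By dominated convergence, $\Sigma_w(f,h)$ is continuous under pointwise convergence of $w$ and $h$ when the constants in their bounds stay fixed. This justifies the limits below.

**Step 1: An exchange identity.** Fix $w\le\tilde w$ in $\mathcal W$. For any function $0\le u\le1$, set
$$z=\frac w{a_u},\qquad z'=\frac{\tilde w}{a_u},\qquad u'=u\,\frac{b_z}{b_{z'}},\qquad w'=z'a_{u'} .$$
We have $a_u,b_z\ge1-\gamma$. Successively, this gives
$$0\le z'-z\le C\psi,\qquad 0\le u-u'\le C\chi,\qquad 0\le a_u-a_{u'}\le C\psi .$$
Thus $w'=\tilde w\,a_{u'}/a_u$ lies in $\mathcal W$, with constants independent of $u$. We claim that for all $f,f'\in\mathcal F$,
$$\Sigma_w(f,A_uB_{z'}f')=\Sigma_{w'}(f',A_{u'}B_zf).\tag{3}$$

First suppose that $1-u\in\mathcal G$ and $\inf u>0$. Let $Q$ and $Q'$ be the reweightings by $(z,u)$ and $(z',u')$. Although $z$ may exceed one, Eq. (1) gives $\mathbb E[z^Xu^Y]=\mathbb Ew^X\,\mathbb Eu^N\le1$, and likewise for $Q'$. So Lemma 3 applies in both directions.

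The law of $X$ is $P_w$ under $Q$ and $P_{w'}$ under $Q'$. The law of $Y$ is the same under both, because $ub_z=u'b_{z'}$. Up to finite constants,
$$Y(B_zf)=\mathbb E_Q[X(f)\mid Y],\qquad Y(B_{z'}f')=\mathbb E_{Q'}[X(f')\mid Y].$$
Both variables are therefore square integrable under the common law of $Y$. Computed under $Q$, their covariance is
$$\operatorname{Cov}_Q\big(X(f),Y(B_{z'}f')\big)=\Sigma_w(f,A_uB_{z'}f').$$
Computed under $Q'$, it is the right side of (3).

For general $u$, apply this to $u_n=\max(u,1/n,1-n\chi)$ and let $n\to\infty$. Thus (3) holds even when $u$ is small everywhere, in which case $Q$ need not exist.

**Step 2: First order at $u=0$.** In (3), take $u=\epsilon g$ with $0\le g\le1$, divide by $\epsilon$, and let $\epsilon\to0$. Then $a_u\to1-A1$ and $w'\to\tilde w$. Writing $b'$ for the limit of $b_{z'}$, we obtain
$$\Sigma_w\Big(f,\hat A\big[\tfrac g{b'}\tilde B(\tilde wf')\big]\Big)=\Sigma_{\tilde w}\Big(f',\hat A\big[\tfrac g{b'}\tilde B(wf)\big]\Big).$$
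Define the signed measure $\rho_{w,f}$ by $\rho_{w,f}(g)=\Sigma_w(f,\hat Ag)$ for $g\in\mathcal G$. The last identity says
$$\tilde B(\tilde wf')\cdot\rho_{w,f}=\tilde B(wf)\cdot\rho_{\tilde w,f'} .$$

Taking $f=f'=\psi$ shows that $c=\rho_{w,\psi}/\tilde B(w\psi)$ is the same for $w$ and $\tilde w$. Any two elements of $\mathcal W$ have a common lower bound, so $c$ does not depend on $w$. Taking $f'=\psi$ now gives $\rho_{w,f}=\tilde B(wf)\cdot c$.

Put $\pi(dx,dy)=c(dy)\tilde B(y,dx)$. Then $|\pi|(\psi\otimes\chi)<\infty$, and
$$\Sigma_w(f,\hat Ag)=\pi(wf\otimes g)\qquad(w\in\mathcal W,\ f\in\mathcal F,\ g\in\mathcal G).\tag{4}$$

Since $\Sigma_w$ is symmetric, (4) yields $\pi(w\hat A\chi\otimes g)=\pi(w\hat Ag\otimes\chi)$. This identity is linear in $w$, and differences of elements of $\mathcal W$ span $\mathcal F$. Hence, as measures in $x$,
$$\hat A\chi\cdot\pi(\,\cdot\otimes g)=\hat Ag\cdot\pi(\,\cdot\otimes\chi).$$
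Define $\kappa=\pi(\,\cdot\otimes\chi)/\hat A\chi$. Then $|\kappa|(\psi\hat A\chi)<\infty$, and
$$\kappa(dx)\hat A(x,dy)=\pi(dx,dy)=c(dy)\tilde B(y,dx).\tag{5}$$

**Step 3: Higher orders.** Equation (4) controls covariances only on the range of $\hat A$, which may be small. For example, the Fourier transform of a delay distribution may vanish on intervals. We now control the remainder.

Fix $w\in\mathcal W$, and define the signed measure
$$R_f=\Sigma_w(f,\cdot)-wf\,\kappa ,$$
which integrates $\hat A\chi$. It has three properties.

(i) By (4) and (5), $R_f(\hat Ag)=0$ for all $g\in\mathcal G$.

(ii) For $f_*=\hat A\chi$ we have $R_{f_*}=0$. Indeed, $R_{f_*}(h)=R_h(f_*)=0$ whenever $|h|\le Cf_*$.

(iii) For $0\le u\le1$ and $z=w/a_u$, the expression $R_f(A_uB_zf')$ is symmetric in $f,f'$. For the covariance part, this is (3) with $\tilde w=w$. For the other part, (5) gives
$$\kappa(wf\,A_uB_zf')=c\big(u\,B(zf)\,B(zf')/b_z\big).$$

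Consider the symmetric signed measures
$$\Omega^n_f=\int R_f(dx)\,\hat A(x,\cdot)^{\otimes n},$$
which integrate $\chi(y_1)+\dots+\chi(y_n)$. We show by induction on $n$ that they vanish for every $f$. The case $n=1$ is (i).

Let $n\ge2$ and $u=\epsilon g$ with $0\le g\le1$. We have
$$A_uB_zf'=\frac{\epsilon\,\hat A[gB_zf']}{1+\epsilon\hat Ag},\qquad \frac1{1+\epsilon\hat Ag}=\sum_{k=0}^{n-2}(-\epsilon\hat Ag)^k+\frac{(-\epsilon\hat Ag)^{n-1}}{1+\epsilon\hat Ag}.$$
By the induction hypothesis, $R_f$ annihilates the terms coming from $k\le n-2$. Divide (iii) by $\epsilon^n$ and let $\epsilon\to0$. With $z_0=w/(1-A1)$, we find that
$$R_f\big((\hat Ag)^{n-1}\hat A[gB_{z_0}f']\big)=\tfrac1n\,\Omega_f^n\big(g^{\otimes n}H_{f'}\big),\qquad H_{f'}(y)=\sum_{k=1}^nB_{z_0}f'(y_k),$$
is symmetric in $f,f'$.

By polarization, a finite symmetric signed measure is determined by its values on the functions $g^{\otimes n}$. Hence
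$$H_{f'}\cdot\Omega^n_f=H_f\cdot\Omega^n_{f'} .$$
Take $f'=f_*$. The right side vanishes by (ii), and $H_{f_*}>0$ everywhere. So $\Omega_f^n=0$, which completes the induction.

Lemma 1 now gives $R_f=0$. That is,
$$\Sigma_w(f,h)=\kappa(wfh)\qquad(w\in\mathcal W,\ f,h\in\mathcal F).\tag{6}$$
In particular $|\kappa|(\psi^2)<\infty$, and $\kappa\ge0$ because variances are nonnegative.

**Step 4: Integration.** Let $w_0=e^{-\psi}$, and let $m_0$ be the mean measure of $P_{w_0}$. Take a bounded $f\ge0$ supported on some set $\{\psi\ge\delta\}$, and put
$$\ell(t)=\log\mathbb E_{P_{w_0}}e^{-tX(f)} .$$
Then $\ell(0)=0$ and $\ell'(0)=-m_0(f)$. By (6), $\ell''(t)=\kappa(w_0e^{-tf}f^2)$. Integrating twice gives
$$\ell(1)=-d(f)+\kappa\big(w_0(e^{-f}-1)\big),\qquad d=m_0-w_0\kappa .$$

For $I\subseteq\{\psi\ge\delta\}$, the generating function of $X(I)$ is therefore $\theta^{d(I)}e^{(\theta-1)\kappa(w_01_I)}$. Letting $\theta\to0$ shows that $d(I)$ is a nonnegative integer. Thus $d$ is a configuration, and under $P_{w_0}$ the sequence $X$ is $d$ plus a Poisson process of mean $w_0\kappa$. Undoing the reweighting, $X$ is $d$ plus a Poisson process of mean $\kappa$.

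**Step 5: Conclusion.** By symmetry, $Y$ is also a fixed configuration plus a Poisson process. But $Y$ is $A\circ d$ plus an independent process, so $d=0$ by Lemma 2(b). Hence $X$ is Poisson, and symmetrically so is $Y$. Taking expectations in (1) gives
$$\mathbb Eu^N=\exp\big((m_Y-m_XA)(u-1)\big),$$
so $N$ is Poisson. The same holds for $N'$.

Computing $\operatorname{Cov}(X(f),Y(g))$ by conditioning on $X$, and then on $Y$, gives $m_X(fAg)=m_Y(gBf)$. This is the first equation of (2). Integrating out $x$ gives the second.

For the converse, the marking theorem splits the forward model into three independent Poisson processes:

- matched pairs, with mean $m_X(dx)A(x,dy)$;
- unmatched $X$-events, with mean $(1-A1)m_X$;
- unmatched $Y$-events, with mean $m_N$.

By (2), the same three processes arise from the backward model with $Y$ Poisson of mean $m_Y$ and $N'$ Poisson of mean $(1-A1)m_X$. ∎

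## A.3 Proof of Theorem 2: Networks

Fix a trigger network $M$ and a topological order. Say that a node $s$ *looks like a sink* if
$$S_s\mid(S_i)_{i\ne s}\ \sim\ \sum_{i\in\Pi}B_i\circ S_i+N'\tag{7}$$
for some node set $\Pi$, trigger kernels $B_i$, and noise $N'$.

**Lemma 4.** *If $s$ looks like a sink but is not one, then it has exactly one child $t$, and $s\to t$ is a reversible Poisson edge.*

*Proof.* Let $t$ be the last child of $s$. Let $D$ be the strict descendants of $t$, and let $Z$ be the nodes outside $D\cup\{s,t\}$.

*First, $\Pi\cap D=\emptyset$.* No node in $D$ is a child of $s$, so $S_s$ is independent of $S_D$ given $(S_Z,S_t)$. Take a positive integrable $f$. By (7), the conditional mean of $S_s(f)$ given all other nodes is $\sum_{i\in\Pi}S_i(B_if)$ plus a constant. This sum is therefore a function of $(S_Z,S_t)$. If $i$ were the last element of $\Pi\cap D$, then $S_i(B_if)$ would be a function of the non-descendants of $i$. Since $i$ has a parent, this contradicts Lemma 2(c).

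*Second, $t\in\Pi$.* Condition on $S_Z$. Almost surely, the conditional mean measures are $\sigma$-finite, and
$$S_t\mid S_s\ \sim\ A_{st}\circ S_s+\Big[\sum_{i\in pa(t)\setminus\{s\}}A_{it}\circ S_i+N_t\Big],$$
where the bracket acts as independent noise. If $t\notin\Pi$, then (7) makes $S_s$ and $S_t$ conditionally independent. Lemma 2(a) then makes $S_s$ a function of $S_Z$.

This is impossible under (7). If $\Pi\neq\emptyset$, then with positive probability an independent trigger decision contributes to $S_s$. If $\Pi=\emptyset$, then $S_s$ is independent of $S_Z$, and it is random by Lemma 2(c).

*Third, $(S_s,S_t)$ is independent of $S_Z$.* Given $S_Z$, we now have trigger representations in both directions. By Theorem 1, both sequences are conditionally Poisson. By Lemma 2(b), every $S_i$ with $i\in Z\cap(pa(t)\cup\Pi)$ is almost surely empty, so by Lemma 2(c) there is no such $i$. Thus $pa(t)=\{s\}$ and $\Pi=\{t\}$, and the noises $N_t$ and $N'$ are Poisson.

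By (2), the conditional mean measure of $S_t$ is $m_{N_t}/(1-B_t1)$, which does not depend on $S_Z$. Together with (7), this proves the independence. It also shows that $S_s$ and $S_t$ are unconditionally Poisson.

*Finally, $s$ has no other neighbor.* Any parent of $s$ lies in $Z$. So $S_s$ is Poisson given its parents, and Lemma 2(b,c) shows that it has none. Any other child $k$ of $s$ lies in $Z$, as do the other parents of $k$. Given those other parents, $S_s$ and $S_k$ are independent. Lemma 2(a) would then make $S_s$ deterministic, a contradiction.

Hence $s\to t$ is a Poisson edge, and $(B_t,N')$ reverses it. ∎

**Lemma 5.** *If $s$ is a sink and (7) holds, then $\Pi=pa(s)$.*

*Proof.* Set missing kernels to zero, and choose $0<\chi\le1$ integrable for $m_{S_s}$. Compare the two formulas for the conditional generating functional of $S_s$ at $1-\epsilon g$, and take logarithms. Expanding in $\epsilon$ and polarizing shows that, for $g_1,\dots,g_n\in\mathcal C$, the sum $\sum_{i\ne s}S_i(h_i)$ is almost surely constant, where
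$$h_i=\prod_kA_{is}g_k-\prod_kB_ig_k .$$
We claim that
$$S_i(h_i)\text{ is almost surely constant for each }i.\tag{8}$$

Otherwise, take the last $i$ for which this fails. Then $S_i(h_i)$ is a function of earlier sequences. Given these, it is an absolutely convergent sum of independent terms: $N_i(h_i)$, and one term for each parent event. Each term must be constant. The term of a parent event is zero with positive probability, so it is zero almost surely. Thus $S_i(h_i)$ equals the constant $N_i(h_i)$, a contradiction.

If $i$ belonged to exactly one of $\Pi$ and $pa(s)$, then (8) and Lemma 1, applied to the difference of two independent copies of $S_i$, would make $S_i$ deterministic. This contradicts Lemma 2(c). ∎

**Proof of Theorem 2.** Reversals preserve the law, which gives one direction.

Conversely, let $M'$ have the same law as $M$, and let $s$ be a sink of $M'$. Then $s$ looks like a sink in $M$. By Lemma 4, at most one reversal makes it a sink of $M$. Delete $s$ from both networks and repeat. Reversals in the smaller network remain valid when the deleted nodes are restored, since none of these is a parent of a remaining node.

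After at most $p-1$ reversals, the two networks share a topological order. Lemma 5, applied to each initial segment of this order, shows that their graphs agree. ∎

## A.4 Proofs of Theorem 3 and the Corollary

**Proof of Theorem 3.** Let $A,A'$ be the two kernels on $i\to j$. Apply (8) to the initial segment of a topological order ending at $j$. Let $\mu$ be the difference of two independent copies of $S_i$. Then $\mu\neq0$ with positive probability, and almost surely
$$\mu\Big(\prod_kAg_k\Big)=\mu\Big(\prod_kA'g_k\Big)\qquad\text{for all }g_1,\dots,g_n\in\mathcal C.$$

Suppose that no $A(x,\cdot)$ equals any $A'(x',\cdot)$. Then $A$ and $A'$ together form an injective kernel on two disjoint copies of $\mathbb R$. Lemma 1, applied to $(\mu,-\mu)$, gives $\mu=0$ almost surely, a contradiction.

Hence the trigger probabilities agree, and $A'(x,\cdot)=A(x+\tau,\cdot)$ for some $\tau$ and all $x$. Lemma 1 now gives $\mu=\mu^\tau$, so $S_i-S_i^\tau$ is deterministic. In the stationary case its mean is zero, so it vanishes. When all kernels agree, the conditional generating functionals determine the noise laws. ∎

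**Proof of the Corollary.** By (2), a Poisson edge $i\to j$ with $N_j=0$ cannot be reversed. Suppose instead that $N_j$ has positive rate, and let $\mu_i,\mu_j$ be the total rates of $S_i,S_j$. The delay kernel with probability $\alpha_{ij}\mu_i/\mu_j<1$ and reflected delay distribution satisfies (2), so it reverses the edge. The new noise at $i$ has positive rate $(1-\alpha_{ij})\mu_i$.

A reversal therefore moves the root of some $T_r$ to a neighbor in $T_r$ and leaves all mechanisms outside that tree unchanged. Every such move is possible, so Theorem 2 gives the list of graphs.

By Theorem 3, a delay network with one of these graphs must use the reflected delay distribution on each reversed edge, because a Poisson process of positive rate is not periodic. A distribution and its reflection are both supported on $[0,\infty)$ exactly when they equal $\delta_0$. ∎

## A.5 Proof of Theorem 4: Consistency of the Algorithm

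Fix a node set $U$ that is closed under taking parents. Let $L$ be the score with $G$ in place of $\hat G$. For tuples $z,z'$ with values in $[0,1]$,
$$|\hat G(z)-\hat G(z')|\le\sum_{i\in U}\frac{S_i([0,T])}T\,\|z_i-z_i'\|_1 .$$
The same bound holds for $G$ with the true rates.

By the ergodic theorem, the empirical rates converge. Also, $\hat G(z)\to G(z)$ almost surely, simultaneously for a countable $L^1$-dense family of compactly supported $1-z$. The displayed bound makes this convergence uniform over $L^1$-compact sets of functions $1-z$.

For continuous, compactly supported $g\ge0$, the map $A\mapsto Ag$ is continuous from $\mathcal K$ to $L^1$, by Scheffé's lemma. So for each $k$, the functions $1-\vartheta z^{(k)}$ form a compact set. Consequently, $\sup_\vartheta|\hat L-L|\to0$ almost surely.

The set $\mathcal N$ is compact under convergence in distribution: bounded rates give tightness, and stationarity and the rate bound pass to limits. Thus $L(s,\cdot)$ is continuous on a compact set. Each pattern of nonzero kernels defines a compact subset, because $0\notin\mathcal K$.

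The functions $z^{(k)}$ determine laws, so $L(s,\vartheta)=0$ exactly when $\vartheta$ satisfies (7) within $U$. As no edge is reversible, Lemmas 4 and 5 show that this forces $s$ to be a sink of $U$ and the pattern to be $pa(s)$. A true sink with its true mechanism does have score zero.

Every wrong choice of node or parent set therefore has a strictly positive minimum of $L$, and is eventually never selected. Deleting a sink preserves closure under parents, and there are finitely many sets $U$. Hence, almost surely, all steps are correct for all sufficiently large $T$. ∎
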